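# Coreset Selection for Weighted Replay: A One-Pass Rule That Is Minimax Optimal up to Constants, and the Bias of Per-Batch Bilevel Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A replay buffer stands in for past data while a model learns a new task. We determine how well $K$ weighted examples can do this. For an arbitrary family of differentiable losses, we define a sequence $\sigma_m$ of least singular values of gradients. We prove that the minimax mean squared error of the replayed gradient, at a fixed parameter unknown to the selector, lies between $\sigma_{2K}^2/(2K)$ and $2\sigma_{\lfloor K/2\rfloor+2}^2/K$. A single randomized one-pass rule attains the upper bound. With $4K$ slots, its worst-case error is no larger than that of any offline rule with $K$ slots, whatever the dimension and the stream length. For smooth strongly convex losses and a nonadaptive smooth convex next task, the same bounds govern the gap to joint training, up to condition-number factors. The rule solves a min–max subproblem that need not be tractable. We give polynomial-time variants for kernel features and for logistic regression.

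We also analyze the practice of taking a bilevel coreset from each mini-batch. In high dimension, the union of $T$ exactly optimal coresets can be $\Omega(T)$ times worse than uniform sampling, even on i.i.d. data. For ridge logistic regression on a generic nonseparable finite support, a fixed rule that sees only its own batch is either unbiased or inconsistent for almost every distribution.

## 1 Introduction

Rehearsal limits forgetting in continual learning by storing a few past examples and training on them together with the current task. The simplest buffer is a uniform reservoir sample [6, 24]. Borsos, Mutný and Krause [3] proposed to choose it by bilevel optimization, so that a model trained on the coreset has small loss on the data being summarized. Hao, Ji and Liu [11] relaxed this problem to the probability simplex. They solve it on every mini-batch, add the selected examples to the buffer, and prove that their solver reaches a stationary point.

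Stationarity does not say whether the buffer is good, and uniform sampling is often hard to beat in experiments [19]. The underlying question is this: *for a given model, how much better than uniform sampling can a replay buffer be, and which rule achieves it?*

There are two difficulties. First, the next task moves the model, so the buffer is used at a parameter that is unknown during selection. Second, the buffer is compressed again and again, and the errors can accumulate. Minimizing the error of each compression separately does not prevent this.

We address both with *Spectral Reservoir Selection* (SRS). When the buffer overflows, SRS moves the weights at random, with mean zero, along the directions that change the gradient least. It stops when one weight reaches zero. If no good direction exists, then the stored examples themselves form a dataset that no rule can compress well. Our contributions are as follows.

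- **An optimal rule for every loss family.** We characterize the minimax gradient error of weighted replay, up to constant factors in error and capacity. SRS with $4K$ slots matches every offline rule with $K$ slots (Theorem 1). Convexity is needed only to turn this into a statement about the trained model.

- **An efficient bound for every stream.** For features in a Hilbert space, a polynomial-time version of SRS has mean squared error at most $\frac8K\sum_{j>K/4}\lambda_j$, where the $\lambda_j$ are the covariance eigenvalues of the whole stream (Theorem 2). It uses one pass and nonnegative weights, and it never estimates that covariance.

- **The cost of selecting batch by batch.** We find the minimax error of rules that see only their own batch (Theorem 3). On i.i.d. data, the errors of exact bilevel coresets need not average out. For smooth strongly convex losses with $K$ larger than the dimension, unbiased tie-breaking restores the full-data rate (Theorem 4). For generic nonseparable logistic regression, unbiasedness is necessary for consistency (Theorem 5).

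## 2 Related Work

**Continual Learning.** Memory lower bounds are known for exact continual learning [16] and for a PAC version [8]. Peng, Giampouras and Vidal [20] give generalization bounds for rehearsal, and [27] studies kernel ridge regression with a fixed coreset. Gradient coreset replay [23] matches gradients at the current model. To our knowledge, earlier work does not give matching upper and lower bounds on replay selection for each loss family.

**Coreset Selection.** Karnin and Liberty [15], extending [14], obtain streaming coresets from discrepancy bounds of order $1/m$ or $1/\sqrt m$. Their randomized construction is already independent of the stream length, and it covers all queries at once with an iterated-logarithm overhead. See [25] for recent work on streaming overhead. Our guarantee is for each query separately. It needs no decay assumption and comes with a lower bound for every family.

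Campbell and Broderick [4] measure gradient error in $L^2$ of a distribution over parameters, as we do in Theorem 2. For kernel means, positive-weight quadrature has squared error of the order of the whole eigenvalue tail [12]. Low-rank thinning [5] uses equal weights, and its bound has a term of order at least $r/K^2$ for rank parameter $r$. Sharp offline rates with signed coefficients are known from volume sampling [2] and greedy approximation [18]. Theorem 2 attains the tail divided by $K$ with positive weights in one pass.

**Dependent Sampling.** Mean-zero weight updates that stop at a boundary come from the cube method [10], which has a sequential implementation [7]. That method preserves a prescribed list of statistics. Streaming with a growing weight threshold appears in variance-optimal sampling [9]. Choosing the covariance of a walk by a semidefinite program is due to Bansal [1], and Larsen [17] relates small eigenvalues to hereditary $\ell_2$ discrepancy. SRS combines these ideas. The optimality theorem and the bound against all subspaces at once are the new parts. Our per-batch results are related to the bias of averaging separately trained models [26], and Theorem 4(b) uses a variance argument like that of [13].

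## 3 A Minimax Formulation for Coreset Selection in Continual Learning

We identify an example with its loss. Let $\mathcal F$ be a family of differentiable functions on $\mathbb R^d$. Let $\Theta\subseteq\mathbb R^d$ be the nonempty set of parameters at which the buffer may later be used.

A *stream* is a finite sequence $\ell_1,\dots,\ell_n\in\mathcal F$, with arbitrary order and task boundaries. A *rule of capacity $K$* maps it to a random probability vector $w$ with at most $K$ nonzero entries. The rule may inspect the whole stream and use unlimited computation. Write

$$F_w=\sum_i w_i\ell_i,\qquad \bar F=\frac1n\sum_i\ell_i .$$

The *gradient error* of a rule $\mathcal A$ is

$$\mathrm{Err}(\mathcal A)=\sup_{\text{streams}}\ \sup_{\theta\in\Theta}\ \mathbb E\|\nabla F_w(\theta)-\nabla\bar F(\theta)\|^2 .$$

Statements about trained models use the following condition.

**Assumption 1.** Every $\ell\in\mathcal F$ is $\mu$-strongly convex and $L$-smooth. We put $\kappa=L/\mu$.

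A *next task* is a convex $L$-smooth function $g$ such that $\theta^*=\arg\min(\bar F+g)$ lies in $\Theta$. It may depend on the stream but not on the rule's coins, and it need not belong to $\mathcal F$. Replay returns $\theta_w=\arg\min(F_w+g)$. The *gap to joint training* is

$$\mathrm{Gap}(\mathcal A)=\sup_{\text{streams}}\ \sup_g\ \mathbb E\big[(\bar F+g)(\theta_w)-(\bar F+g)(\theta^*)\big].$$

Let $\mathrm{Err}^*(K)$ and $\mathrm{Gap}^*(K)$ be the infima over rules of capacity $K$. For $m\ge2$, define

$$\sigma_m^2=\sup_{\ell_1,\dots,\ell_m\in\mathcal F}\ \sup_{\pi}\ \min_{\substack{\sum_iu_i=0\\ \|u\|=1}}\ \mathbb E_{\theta\sim\pi}\Big\|\sum_{i=1}^m u_i\nabla\ell_i(\theta)\Big\|^2, \tag{1}$$

where $\pi$ ranges over finitely supported distributions on $\Theta$. Thus $\sigma_m$ measures how far the gradients of $m$ examples can be from affine dependence. The sequence is nonincreasing, since $u$ may vanish on a coordinate.

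**Discussion and Comparison with Prior Works.** The bilevel problem of [3], which [11] relaxes, is

$$\min_{w\in\Delta_n,\ \|w\|_0\le K}\bar F(\theta(w))\qquad\text{s.t.}\quad \theta(w)=\arg\min_\theta F_w(\theta), \tag{2}$$

where $\Delta_n$ is the probability simplex. This is the case $g=0$. Under Assumption 1, Carathéodory's theorem gives a solution with no excess loss once $K\ge d+1$. Our formulation also asks the coreset to remain useful after $g$ arrives.

Uniform sampling has gradient error between $\sigma_2^2/(2K)$ and $\sigma_2^2/K$. Indeed, the gradient of a random example has variance at most $\sigma_2^2$, and long streams split evenly between two losses approach half of this value.

## 4 Algorithm Design

Algorithm 1 keeps a mass $W_i$ for each stored example. The masses sum to the number $t$ of examples seen. For an index set $A$, let $H_A=\{u\in\mathbb R^A:\sum_iu_i=0\}$.

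**Algorithm 1** Spectral Reservoir Selection (SRS)

**Input:** capacity $K$ and an integer $1\le h\le K$, by default $h=\lceil K/2\rceil$.

For $t=1,2,\dots$:

1. Store example $t$ with mass $W_t=1$, and set the cap $\tau=t/h$.
2. While more than $K$ examples are stored:
   - Let $A$ be the set of stored examples with $W_i<\tau$.
   - Choose nonzero directions $u^1,\dots,u^q\in H_A$ as described below.
   - Let $\alpha_j,\beta_j>0$ be the largest steps for which $W+\alpha_ju^j$ and $W-\beta_ju^j$ have all entries in $[0,\tau]$.
   - Draw $j$ with probability proportional to $1/(\alpha_j\beta_j)$.
   - Add $\alpha_ju^j$ to $W$ with probability $\beta_j/(\alpha_j+\beta_j)$. Otherwise subtract $\beta_ju^j$.
   - Discard the examples of mass zero.
3. Replay with weights $w=W/t$.

Each move has mean zero and covariance proportional to $C=\sum_ju^j(u^j)^\top$. The state consists of the buffer, its masses and $t$. We use two choices of directions.

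**Minimax directions.** Let $G_\theta$ be the Gram matrix of the gradients $\nabla\ell_i(\theta)$, $i\in A$. Obtain the directions by factoring a solution of

$$\min_{C\succeq0,\ C\mathbf 1=0,\ \operatorname{tr}C=1}\ \sup_{\theta\in\Theta}\ \operatorname{tr}(CG_\theta). \tag{3}$$

This uses $\Theta$ and the stored examples, but not $\mathcal F$. For finite $\Theta$ it is a semidefinite program. We make no running-time claim for general $\Theta$.

**Isotropic directions.** Suppose each example has a feature $v_i$ in a Hilbert space, accessed through inner products. If some nonzero $u\in H_A$ has $\sum_iu_iv_i=0$, use this one direction. Otherwise use a basis of $H_A$ whose images under $u\mapsto\sum_iu_iv_i$ are orthonormal. Gram–Schmidt finds either one. Each arrival then costs $O(K)$ inner products and $O(K^4)$ real arithmetic operations.

## 5 Theoretical Analysis

### 5.1 Optimal selection

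**Theorem 1.** *Let $\mathcal F$ be any family of differentiable losses, and run SRS with minimax directions. For all integers $1\le h\le K<m$,*

$$\Big(\frac1K-\frac1m\Big)\sigma_m^2\ \le\ \mathrm{Err}^*(K)\ \le\ \mathrm{Err}(\mathrm{SRS}_{K,h})\ \le\ \frac{\sigma_{K+2-h}^2}{h}.$$

*In particular,*

$$\mathrm{Err}(\mathrm{SRS}_{4K,2K})\le\mathrm{Err}^*(K).$$

*Under Assumption 1, every rule $\mathcal A$ satisfies*

$$\frac{\mu}{2L^2}\mathrm{Err}(\mathcal A)\le\mathrm{Gap}(\mathcal A)\le\frac{L}{\mu^2}\mathrm{Err}(\mathcal A), \tag{4}$$

*and hence $\mathrm{Gap}(\mathrm{SRS}_{4K,2K})\le2\kappa^3\,\mathrm{Gap}^*(K)$.*

Taking $m=2K$ and the default $h$ gives the bounds in the abstract. When $\sigma_2$ is finite, selection achieves error $o(1/K)$ exactly when $\sigma_m\to0$. The upper bound holds at each time in the stream. Since SRS does not know $\mathcal F$, we may take $\mathcal F$ to consist of the losses actually observed.

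The next result replaces the worst group of examples in (1) by an average over the stream.

**Theorem 2.** *Let $v_1,\dots,v_n$ be a fixed stream in a Hilbert space, with mean $\bar v$ and empirical covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. SRS with isotropic directions and the default $h$ satisfies $\mathbb Ew_i=1/n$ and*

$$\mathbb E\Big\|\sum_iw_iv_i-\bar v\Big\|^2\le\frac8K\sum_{j>K/4}\lambda_j .$$

For kernel features, the left side is the expected squared maximum mean discrepancy. For replay, take $v_i=\nabla\ell_i\in L^2(\pi;\mathbb R^d)$, where $\pi$ is a prior for the future parameter. Uniform sampling pays for the entire spectrum. SRS removes its leading $\lfloor K/4\rfloor$ terms, although the leading eigenspace may depend on examples that have not yet arrived.

**Corollary 1.** *Let $\Theta$ be the unit ball of $\mathbb R^d$.*

*(a) There is a family with $\mu=1/2$, $L=2$, $1$-Lipschitz Hessians and $\sigma_2\le1$ such that $\mathrm{Gap}^*(K)\ge c/K$ for all $K\le2^{d-1}$. Here $c>0$ is absolute.*

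*(b) Let $\mathcal F$ consist of the losses $\log(1+e^{-\langle x,\theta\rangle})+\frac\mu2\|\theta\|^2$ with $\|x\|\le1$, where the label is absorbed into $x$. Fix $\mu>0$ and $\gamma\ge1$. For all sufficiently large $d$ and all $K\le d^\gamma$,*

$$\mathrm{Gap}^*(K)\asymp\min\Big\{\frac1K,\frac d{K^2}\Big\},$$

*with constants depending only on $\mu$ and $\gamma$. A version of SRS attains the upper bound for all $K$ and $d$, using polynomially many arithmetic operations and eigendecompositions per arrival.*

In both cases, $d+1$ examples solve (2) perfectly. In (a), uniform sampling is nevertheless optimal for replay, up to a constant, until the buffer is exponentially large. In (b), selection starts to help at $K\asymp d$.

### 5.2 Selection batch by batch

Now divide the stream into $T$ batches of size $b$. A *batch-local rule* chooses a $K$-sparse probability vector on each batch, using only that batch, its index and random coins. The coins may be shared between batches. The buffer weights are the average of these $T$ vectors.

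Solving (2) exactly on every batch is batch-local. The truncated solver in [11] is warm-started from the current model, so our lower bounds below concern exact per-batch selection and do not cover that implementation.

**Theorem 3.** *Let $b$ be a multiple of $2K$. For every family of differentiable losses, the minimax gradient error of batch-local rules on streams of $T$ batches lies between*

$$\frac{\sigma_{4K}^2}{8KT}\qquad\text{and}\qquad\frac{2\sigma_{\lfloor K/2\rfloor+2}^2}{KT}.$$

Table 1 compares the rules at equal memory. The gain of a batch-local rule is set by its per-batch quota, however large the total buffer becomes.

**Table 1:** Order of the worst-case gradient error with $M=KT$ stored examples. The first and last rows range over all stream lengths.

| Rule | Error |
|---|---|
| Uniform sampling | $\sigma_2^2/M$ |
| Best batch-local rule | $\sigma_{\Theta(K)}^2/M$ |
| SRS, and the best offline rule | $\sigma_{\Theta(M)}^2/M$ |

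Exact bilevel selection can do worse than every row, even without distribution shift.

**Theorem 4.** *Suppose that the examples are i.i.d., that $g=0$, and that a global minimizer of (2) is selected on every batch.*

*(a) For all $K$ and $b\ge16K$, there is a distribution of losses $\frac12\|\theta-z\|^2$, with $\|z\|^2\le2$ and $d=8b^2+1$, for which*

$$\frac1{2048K}\le\mathbb E\big[\bar F(\theta_w)-\min\bar F\big]\le\frac1K$$

*for every $T$ and every choice of minimizers. Sampling $K$ examples uniformly from each batch gives at most $1/(KT)$.*

*(b) Suppose Assumption 1 holds and $K\ge d+1$. Let $\theta^\circ$ minimize the population loss $F_P$, and let $V=\mathbb E\|\nabla\ell(\theta^\circ)\|^2<\infty$. There is a randomized batch-local choice of minimizers such that, for all $b$ and $T$,*

$$\mathbb E\big[F_P(\theta_w)-F_P(\theta^\circ)\big]\le\frac{\kappa^3V}{2\mu\,bT}.$$

Part (b) has the rate $1/(bT)$ of training on all the data. The next theorem shows that the way ties are broken is essential. Call a rule *unbiased* if, for every batch presented in uniformly random order, the expected weight of each example equals its frequency in the batch.

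**Theorem 5.** *Let $x_1,\dots,x_N\in\mathbb R^d$ be linearly independent over $\mathbb Q$, with the origin in the interior of their convex hull. Use the logistic losses of Corollary 1(b), with $\mu>0$ and no restriction on the norms. Apply one fixed rule, with independent coins, to each batch of $b$ i.i.d. draws from $P\in\Delta_N$. As $T\to\infty$, the model trained on the buffer converges almost surely. Moreover:*

- *If the rule is unbiased, the limit is the population minimizer for every $P$.*
- *Otherwise, the limit differs from the population minimizer for Lebesgue-almost every $P$.*

Almost every choice of points is independent over $\mathbb Q$, and the convex hull condition says that the data are not linearly separable. If $N\ge b>K$, every deterministic order-invariant rule of capacity $K$ falls in the second case. This is so even when each coreset reproduces the minimizer of its batch exactly.

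## 6 Conclusion

One sequence of least singular values determines, up to constants, the worst-case accuracy of weighted replay, and a single one-pass rule attains it. Solving the bilevel problem exactly on each batch is not enough: the errors must also cancel across batches.

Our guarantees are in expectation and assume that future data do not depend on the selector's coins. For nonconvex networks they control the gradient at each fixed parameter, and we prove no guarantee for the trained network. The computational complexity of (3) for such models remains open here.

## A Proof of Theorem 1

The following lemma charges the error of all moves to the variance of the final masses. This is why the number of compressions never enters the bounds.

**Lemma 1.** *For any choice of directions, SRS makes at most $h$ moves per arrival, every move has $|A|\ge K+2-h$, and $\mathbb Ew_i=1/n$.*

*Moreover, fix vectors $v_1,\dots,v_n$ in a Hilbert space and numbers $\rho_i\ge0$. Suppose that every move satisfies*

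$$\sum_{i,j\in A}C_{ij}\langle v_i,v_j\rangle\le\sum_{i\in A}\rho_iC_{ii}. \tag{5}$$

*Then*

$$\mathbb E\Big\|\sum_iw_iv_i-\bar v\Big\|^2\le\frac1{hn}\sum_{i=1}^n\rho_i .$$

*Proof.* If $n\le K$, no move occurs and the error is zero. Assume $n>K$.

Moves occur only when $t\ge K+1$, so $\tau>1$. The cap increases with $t$, so all masses lie in $[0,\tau]$. Before a move, $K+1>h$ positive masses sum to $h\tau$. At most $h-1$ of them can equal $\tau$, which gives $|A|\ge K+2-h\ge2$.

Each move sends a coordinate of $A$ to $0$ or to $\tau$. The first outcome ends the loop. In the second, that coordinate stays at $\tau$ until the next arrival. Hence there are at most $h$ moves per arrival.

Give mass $1$ to examples that have not arrived and mass $0$ to discarded ones. Then $W\in\mathbb R^n$ starts at $\mathbf 1$ and changes only through moves. Given the past and the index $j$, a move has mean zero and second moment $\alpha_j\beta_j\,u^j(u^j)^\top$. With $Z=\sum_j(\alpha_j\beta_j)^{-1}$, this gives

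$$\mathbb E[\Delta W\mid\text{past}]=0,\qquad\mathbb E[\Delta W\Delta W^\top\mid\text{past}]=C/Z .$$

So $W$ is a martingale with boundedly many steps, and $\mathbb EW_i=1$. Using orthogonality of increments twice, and (5) in between,

$$\begin{aligned}
\mathbb E\Big\|\sum_i(W_i-1)v_i\Big\|^2
&=\mathbb E\sum_{\text{moves}}\frac1Z\sum_{i,j}C_{ij}\langle v_i,v_j\rangle\\
&\le\mathbb E\sum_{\text{moves}}\frac1Z\sum_i\rho_iC_{ii}
=\sum_i\rho_i\operatorname{Var}(W_i).
\end{aligned}$$

At the end $0\le W_i\le n/h$, so $\operatorname{Var}(W_i)\le\mathbb EW_i^2\le n/h$. Divide by $n^2$. ∎

**Upper bound.** We use the Kneser–Fan minimax theorem (see [22]) in the following form. If $X$ is compact and convex, $Y$ is convex, and $f$ is affine in each variable and continuous in the first, then $\min_X\sup_Yf=\sup_Y\min_Xf$.

Apply it to $f(C,\pi)=\operatorname{tr}(C\,\mathbb E_\pi G_\theta)$. For fixed $\pi$, the minimum over the feasible set of (3) is the least eigenvalue of the quadratic form $\mathbb E_\pi G_\theta$ on $H_A$. Thus the minimum in (3) is attained and is at most $\sigma_{|A|}^2\le\sigma_{K+2-h}^2$.

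For every fixed $\theta\in\Theta$, condition (5) therefore holds with $v_i=\nabla\ell_i(\theta)$ and $\rho_i=\sigma_{K+2-h}^2$. Lemma 1 gives the upper bound.

**Lower bound.** We may assume $\sigma_m>0$. Let $0<s<\sigma_m$, and choose $\ell_1,\dots,\ell_m$ and $\pi$ for which the minimum in (1) is at least $s^2$. Use these losses as the stream. For any $K$-sparse probability vector $w$, the vector $y=w-\mathbf 1/m$ sums to zero and satisfies

$$\|y\|^2=\|w\|^2-\frac1m\ge\frac1K-\frac1m .$$

Hence $\mathbb E_\pi\|\nabla F_w(\theta)-\nabla\bar F(\theta)\|^2\ge s^2(1/K-1/m)$. After averaging over the rule's coins, some fixed $\theta$ in the support of $\pi$ has at least this error. Let $s\uparrow\sigma_m$.

The two bounds together give

$$\mathrm{Err}(\mathrm{SRS}_{4K,2K})\le\frac{\sigma_{2K+2}^2}{2K}\le\frac{\sigma_{2K}^2}{2K}\le\mathrm{Err}^*(K).$$

**Proof of (4).** Put

$$e=\nabla F_w(\theta^*)-\nabla\bar F(\theta^*)=\nabla(F_w+g)(\theta^*).$$

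Strong convexity gives $\|\theta_w-\theta^*\|\le\|e\|/\mu$. Since $\bar F+g$ is $2L$-smooth, the excess loss is at most $L\|e\|^2/\mu^2$. The point $\theta^*$ does not depend on the coins, so the upper inequality follows.

Conversely, fix $\theta\in\Theta$ and take $g=-\langle\nabla\bar F(\theta),\cdot\rangle$. Then $\theta^*=\theta$ and $F_w+g$ is $L$-smooth, so $\|\theta_w-\theta\|\ge\|e\|/L$. By strong convexity, the excess loss is at least $\mu\|e\|^2/(2L^2)$. ∎

## B Proof of Theorem 2

Put $k=\lfloor K/4\rfloor$. Let $Q$ be the orthogonal projection onto the complement of the leading $k$ covariance eigenvectors, or of all of them if there are fewer. Set $r_i=\|Q(v_i-\bar v)\|$. These numbers depend only on the stream, and

$$\frac1n\sum_ir_i^2=\sum_{j>k}\lambda_j .$$

We verify (5) with $\rho_i=4r_i^2$. If the active features are affinely dependent, its left side is zero. Otherwise let $a=|A|$ and $e_j=\sum_iu_i^jv_i$ for $j=1,\dots,a-1$. These vectors are orthonormal, so the left side of (5) equals $a-1$.

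Each $u^j$ sums to zero, so $Qe_j=\sum_iu_i^jQ(v_i-\bar v)$. Since $I-Q$ has rank at most $k$,

$$\begin{aligned}
a-1-k&\le\sum_j\langle e_j,Qe_j\rangle
=\sum_{i\in A}\Big\langle\sum_ju_i^je_j,\ Q(v_i-\bar v)\Big\rangle\\
&\le\sum_{i\in A}\sqrt{C_{ii}}\;r_i
\le\Big(a\sum_{i\in A}C_{ii}r_i^2\Big)^{1/2}.
\end{aligned}$$

Lemma 1 gives $a\ge\lfloor K/2\rfloor+2\ge(K+3)/2$, and hence $a-1-k\ge a/2-1/4$. Therefore

$$4\sum_{i\in A}C_{ii}r_i^2\ge\frac{(a-1/2)^2}{a}\ge a-1 .$$

This is (5). Lemma 1 with $h\ge K/2$ completes the proof. ∎

## C Proof of Corollary 1

**(a)** By comparing volumes, the unit ball contains $m=2^d$ points $\theta_1,\dots,\theta_m$ at mutual distance at least $1/2$. Fix a smooth function $\zeta$ with $\zeta(0)=1$ that vanishes on $[1/25,\infty)$, and put $\chi(y)=y_1\zeta(\|y\|^2)$. The first three derivatives of $\chi$ have operator norms bounded independently of $d$.

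Let $H$ be an $m\times m$ Hadamard matrix, and define

$$\ell_i(\theta)=\tfrac12\|\theta\|^2+c_0\sum_{j=1}^mH_{ij}\,\chi(\theta-\theta_j).$$

The summands have disjoint supports, so a small absolute constant $c_0$ ensures all the regularity conditions.

We have $\nabla\ell_i(\theta_j)=\theta_j+c_0H_{ij}e_1$. Take $\pi$ uniform on the $\theta_j$. For $u$ summing to zero, the expectation in (1) is $c_0^2\|H^\top u\|^2/m=c_0^2\|u\|^2$. Thus $\sigma_{2K}\ge c_0$ whenever $2K\le2^d$, and Theorem 1 applies.

**(b) Upper bound.** The gradient is $f(\langle x,\theta\rangle)x+\mu\theta$, where

$$f(t)=-\tfrac12+\tfrac12\tanh(t/2)=\sum_{p\ge0}c_pt^p,\qquad\sum_p|c_p|=\tfrac12+\tfrac12\tan\tfrac12<1 .$$

Put $\phi(x)=(\sqrt{|c_p|}\,x^{\otimes p})_p$ and $\xi_\theta=(\operatorname{sgn}(c_p)\sqrt{|c_p|}\,\theta^{\otimes p})_p$. Both have norm at most $1$, and $f(\langle x,\theta\rangle)=\langle\phi(x),\xi_\theta\rangle$.

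Consider a move with $a=|A|$, and let $r=\lfloor(a-2)/(2d)\rfloor$. Let $E$ be spanned by the leading $r$ eigenvectors of $S=\sum_{i\in A}\phi(x_i)\otimes\phi(x_i)$. Define

$$U=\Big\{u\in H_A:\ \sum_iu_i\langle\phi(x_i),e\rangle x_i=0\ \text{ for all }e\in E\Big\}.$$

Then $\dim U\ge a-1-rd\ge a/2$. Take $C$ to be the orthogonal projection onto $U$ divided by $\dim U$. It can be computed from the eigenvectors of the kernel matrix with entries $\frac12+\frac12\tan(\langle x_i,x_j\rangle/2)$.

Let $\xi'$ be the component of $\xi_\theta$ orthogonal to $E$. For $u\in U$,

$$\sum_iu_i\nabla\ell_i(\theta)=\sum_iu_i\langle\phi(x_i),\xi'\rangle x_i .$$

Since $\operatorname{tr}S\le a$, the $(r+1)$-st eigenvalue of $S$ is at most $a/(r+1)$. So for every $\theta\in\Theta$,

$$\operatorname{tr}(CG_\theta)\le\frac2a\sum_i\langle\phi(x_i),\xi'\rangle^2\le\frac2{r+1}\le\min\Big\{2,\frac{8d}a\Big\}.$$

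With the default $h$ we have $a,h\ge K/2$. Lemma 1 and (4) give the upper bound.

**(b) Lower bound.** Fix an odd integer $p\ge\gamma$. Every odd Taylor coefficient of $\tanh$ is nonzero, so $f^{(p)}(0)\ne0$. Let $D=\lfloor d/2\rfloor$ and

$$k=\max\{k_0,\lceil(2K/D)^{1/p}\rceil\},$$

where $k_0$ depends only on $p$ and is chosen below. Since $K\le d^\gamma$, we have $pk+D\le d$ for large $d$.

Choose orthonormal vectors $e_{l,i}$ for $l\le p$, $i\le k$, and $e'_j$ for $j\le D$. For $I=(i_1,\dots,i_p)\in[k]^p$ and independent uniform signs $\varepsilon_{l,i}$, put

$$x_{I,j}=\frac1{\sqrt{2p}}\sum_le_{l,i_l}+\frac{e'_j}{\sqrt2},\qquad\theta=\frac1{\sqrt{pk}}\sum_{l,i}\varepsilon_{l,i}e_{l,i}.$$

These are unit vectors, and there are $k^pD\ge2K$ examples. With $\eta=1/(p\sqrt{2k})$ we have $\langle x_{I,j},\theta\rangle=\eta\sum_l\varepsilon_{l,i_l}$.

The Walsh character $\prod_l\varepsilon_{l,i_l}$ has coefficient zero in $f(\langle x_{I',j},\theta\rangle)$ when $I'\ne I$. When $I'=I$, applying the fundamental theorem of calculus $p$ times shows that the coefficient is

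$$\hat c=\eta^p\,\mathbb Ef^{(p)}\big(\eta(U_1+\dots+U_p)\big),$$

where the $U_l$ are independent and uniform on $[-1,1]$. The argument has absolute value at most $1/\sqrt{2k}$. For large $k_0$, this gives $|\hat c|\ge\eta^p|f^{(p)}(0)|/2$.

Bessel's inequality in each coordinate $e'_j$ now yields

$$\mathbb E\Big\|\sum_{I,j}u_{I,j}\nabla\ell_{I,j}(\theta)\Big\|^2\ge\frac{\hat c^2}2\|u\|^2 .$$

Thus $\sigma_{2K}^2\gtrsim k^{-p}\gtrsim\min\{1,d/K\}$, with constants depending only on $p$. Apply Theorem 1. ∎

## D Proof of Theorem 3

For the upper bound, run SRS with minimax directions independently on each batch. At a fixed $\theta$, the $T$ errors are independent and have mean zero. Their average therefore has mean square at most $1/T$ times the bound of Theorem 1.

For the lower bound, let $0<s<\sigma_{4K}$. Choose $4K$ losses and $\pi$ for which the minimum in (1) is at least $s^2$. Draw independent uniform subsets $S_t\subset[4K]$ of size $2K$. Batch $t$ contains $b/(2K)$ copies of each member of $S_t$.

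Let $y_t\in\mathbb R^{4K}$ be the selected weights, summed over copies, minus the uniform distribution on $S_t$. Condition on all of the rule's coins. The vectors $y_t$ are then independent.

Fix $t$, and let $q_i$ be the probability that loss $i$ is selected, so that $\sum_iq_i\le K$. The coordinate $y_{t,i}$ equals $0$ with probability at least $1/2$, and equals $-1/(2K)$ with probability $1/2-q_i$. Using $\operatorname{Var}Y=\frac12\mathbb E(Y-Y')^2$ for an independent copy $Y'$, we obtain

$$\sum_i\operatorname{Var}(y_{t,i})\ge\frac1{4K^2}\sum_{i=1}^{4K}\frac12\Big(\frac12-q_i\Big)\ge\frac1{8K}.$$

The average $\bar y$ of the $y_t$ thus satisfies $\mathbb E\|\bar y\|^2\ge1/(8KT)$. It sums to zero, so the gradient error averaged over the stream, the coins and $\theta\sim\pi$ is at least $s^2/(8KT)$. Some fixed stream and parameter have at least this error. Let $s\uparrow\sigma_{4K}$. ∎

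## E Proof of Theorem 4

**(a)** Put $s^2=1/(16K)$, and let $e_0,\dots,e_{8b^2}$ be orthonormal. Draw $z=0$ with probability $1/2$. Otherwise draw $z=se_0+e_J$, with $J$ uniform on $\{1,\dots,8b^2\}$. On a batch with mean $\bar z$, problem (2) minimizes $\|\sum_iw_iz_i-\bar z\|^2$.

Except with probability at most $2^{-b}+\binom b2/(8b^2)\le1/8$, the batch contains a zero and its nonzero points are distinct. Consider such a batch. Let $q$ be its fraction of nonzero points, and let $p$ be their total weight under a feasible $w$. Then

$$\begin{aligned}
\Big\|\sum_iw_iz_i-\bar z\Big\|^2
&=s^2(p-q)^2+\sum_{i:z_i\ne0}\Big(w_i-\frac1b\Big)^2\\
&\ge s^2(p-q)^2+\frac{p^2}K-\frac{2p}b+\frac qb .
\end{aligned}$$

Putting all the weight on a zero costs $s^2q^2+q/b$. Every minimizer therefore satisfies $p^2/K\le2p(s^2q+1/b)$, which gives $p\le1/4$.

Including the exceptional batches, $\mathbb Ep\le3/8$, whereas $\mathbb Eq=1/2$. So the $e_0$ coordinate of $\theta_w$ minus the stream mean has expectation at most $-s/8$. By Jensen's inequality, the expected excess loss is at least $s^2/128=1/(2048K)$.

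Uniform sampling of $K$ examples from a batch has mean squared error at most $2/K$. An optimal coreset does at least as well, and convexity of the squared norm gives the upper bound $1/K$ for the union. Under uniform sampling the batch errors are independent with mean zero, which gives $1/(KT)$.

**(b)** Let $\bar F_t$ be the average loss of batch $t$, with minimizer $\hat\theta_t$. Run SRS on this batch with $h=1$, isotropic directions and features $v_i=\nabla\ell_i(\hat\theta_t)\in\mathbb R^d$. Use independent coins for different batches.

Every move has $|A|=K+1\ge d+2$, so the active features are affinely dependent and their weighted sum never changes. The output $w^t$ therefore satisfies $\nabla F_{w^t}(\hat\theta_t)=0$, and it is a global minimizer of (2).

By Lemma 1, the expected weights given the batch are uniform. Hence the vectors $Y_t=\nabla F_{w^t}(\theta^\circ)$ are independent with mean zero. Also,

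$$\|Y_t\|\le L\|\hat\theta_t-\theta^\circ\|\le\kappa\|\nabla\bar F_t(\theta^\circ)\|,$$

so $\mathbb E\|Y_t\|^2\le\kappa^2V/b$. Their average is $\nabla F_w(\theta^\circ)$. Strong convexity of $F_w$ and smoothness of $F_P$ give

$$\mathbb E\big[F_P(\theta_w)-F_P(\theta^\circ)\big]\le\frac L{2\mu^2}\cdot\frac{\kappa^2V}{bT}=\frac{\kappa^3V}{2\mu\,bT}.\qquad∎$$

## F Proof of Theorem 5

**The limit.** For a count vector $c\in\mathbb N^N$ with sum $b$, let $\bar w(c)\in\Delta_N$ be the expected output on a randomly ordered batch with these counts. Define the homogeneous polynomial map

$$D(P)=\sum_c\binom b{c_1,\dots,c_N}P_1^{c_1}\cdots P_N^{c_N}\Big(\bar w(c)-\frac cb\Big).$$

Its coordinates sum to zero. The rule is unbiased exactly when $D\equiv0$. By the law of large numbers, the buffer weights converge almost surely to $P+D(P)$.

Let $\theta(P)=\arg\min\sum_iP_i\ell_i$. This map is continuous on $\Delta_N$ by strong convexity. It is real analytic in the interior by the analytic implicit function theorem [21], since the Hessian is invertible. The trained model converges almost surely to $\theta(P+D(P))$, which proves the first case.

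Write $s_i(\theta)=1/(1+e^{\langle x_i,\theta\rangle})$, so that $\nabla\ell_i(\theta)=\mu\theta-s_i(\theta)x_i$. The limit equals $\theta(P)$ exactly when

$$\sum_iD_i(P)\,s_i(\theta(P))\,x_i=0. \tag{6}$$

Suppose that (6) holds on a set of positive measure. By analyticity it holds throughout the interior of $\Delta_N$. We show that $D\equiv0$.

**A rational parametrization.** Fix an interior point $P^0$, and put $\theta^0=\theta(P^0)$ and $s^0=s(\theta^0)$. No nonzero linear functional is nonnegative on all the $x_i$. The same holds for the vectors $s_i^0x_i$, so they lie in no affine hyperplane. Relabel them so that the first $d+1$ are affinely independent.

Treat $\theta$, $s=(s_1,\dots,s_N)$ and $p=(P_{d+2},\dots,P_N)$ as free variables near their base values. The linear equations

$$\sum_iP_i=1,\qquad\sum_iP_is_ix_i=\mu\theta \tag{7}$$

determine $P$ uniquely as a rational function $\Pi(\theta,s,p)$. Define the rational map

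$$R(\theta,s,p)=\sum_iD_i(\Pi(\theta,s,p))\,s_ix_i .$$

When $s=s(\theta)$, equation (7) says that $\theta$ is the minimizer for the interior point $\Pi(\theta,s,p)$. By (6), $R(\theta,s(\theta),p)=0$ on an open set of pairs $(\theta,p)$.

**Algebraic independence.** The coordinates of $\theta$ and $p$, together with the functions $e^{\langle x_i,\theta\rangle}$, satisfy no nontrivial polynomial relation on an open set. Such a relation would have the form

$$\sum_{\alpha\in\mathbb N^N}Q_\alpha(\theta,p)\,e^{\langle\sum_i\alpha_ix_i,\ \theta\rangle}=0,$$

with finitely many nonzero polynomials $Q_\alpha$. Independence over $\mathbb Q$ makes the frequencies $\sum_i\alpha_ix_i$ distinct. Exponentials with distinct frequencies are linearly independent over the polynomials, so every $Q_\alpha$ vanishes.

Each $s_i(\theta)$ is an invertible rational function of $e^{\langle x_i,\theta\rangle}$. Hence $\theta$, $p$ and $s(\theta)$ also satisfy no polynomial relation, and $R$ is identically zero.

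**Conclusion.** Take any $P\in\Delta_N$ near $P^0$ and any $s$ near $s^0$, and define $\theta$ by (7). Then $R\equiv0$ gives

$$\sum_iD_i(P)\,s_ix_i=0 .$$

Differentiating in $s_i$ gives $D_i(P)x_i=0$. Since $x_i\ne0$, the map $D$ vanishes on a relatively open subset of the simplex. By homogeneity it vanishes on an open subset of $\mathbb R^N$, so $D\equiv0$ and the rule is unbiased. ∎
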